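\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Asymptotically Optimal Quantum Reading of a Pure-Loss Digital Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the non-adaptive readout of a bit stored in one of two
reflectivities, $r_0<r_1$, with $N$ signal photons on average and no thermal
noise. Two-mode squeezed light is known to beat all classical light above a
threshold energy. We prove that, with enough modes, it does so for every $N>0$.
We then optimize over all quantum sources. For fixed $0<r_0<r_1<1$ and
$N\rightarrow\infty$, the minimum error probability is of order $N\mu^{2N}$,
where $\mu=\sqrt{r_0r_1}+\sqrt{(1-r_0)(1-r_1)}$, and we compute it up to a
factor $1+o(1)$. The optimal error exponent is attained by a two-mode source
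that does not depend on the reflectivities. No Gaussian source attains it.
\end{abstract}

\maketitle

Many optical measurements come down to deciding how much light a sample sends
back. When the illumination is limited, the reliability of this decision
depends on the quantum state of the light. A basic example is quantum reading,
introduced by Pirandola \cite{Pir}, in which a memory cell stores a bit in its
reflectivity. His main theorem states that, above a threshold energy, a source
with Einstein-Podolsky-Rosen (EPR) correlations makes fewer errors than any
classical source, i.e., any mixture of coherent states. The best quantum source
was left undetermined.

The closest later results are due to Nair and Yen. They showed that an optimal
source can be sought among states whose signal is diagonal in the number basis
\cite{NairYen}. Nair wrote the error probability of these states as a series,
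and minimized the output fidelity at given energy \cite{Nair,Nair18}. The
fidelity fixes the error exponent only within a factor of two. Number states
close this gap when one reflectivity equals $0$ or $1$ \cite{Nair}, but to our
knowledge the optimal exponent was not known for any other memory. The same
problem appears as the evaluation of the energy-constrained diamond distance
between two attenuators, which Winter left open \cite{Winter}. Other work has
addressed receivers \cite{ZP,Exp}, the purity of optimal probes \cite{Gag}, and
asymmetric testing \cite{HLSW}.

In this Letter, we strengthen the theorem of Ref.~\cite{Pir} in two steps.
First, we remove its threshold. Second, we optimize over all sources, and find
the minimum error probability at large energy, including its prefactor. The
source that achieves it is close to a number state, but contains a rare bright
component entangled with an idler mode. This small component reduces the error
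by an exponentially large factor.

Let us fix the model, which is the noiseless one of Ref.~\cite{Pir}. A
uniformly random bit $u$ selects a reflectivity $r_u$, with
$0\leq r_0<r_1\leq1$, and we write $t_u:=1-r_u$. A transmitter $T$ is a joint
state of $M$ signal modes and any number of idler modes. Each signal mode passes
once through the pure-loss channel $\mathcal{E}(r_u)$, while the idlers are
stored perfectly. The best joint measurement of the output then has error
probability $P_{err}(T)$. The energy of $T$ is the mean total photon number of
its signal. We denote by $P_{opt}(N)$ the infimum of $P_{err}(T)$ over all $M$
and all transmitters of energy at most $N$.

Two known bounds serve as benchmarks. Put $h(F):=(1-\sqrt{1-F})/2$. Classical
transmitters of energy $N$ satisfy \cite{Pir}
\begin{equation}
P_{err}\geq\mathcal{C}:=h(e^{-N\Delta_r}),\qquad
\Delta_r:=(\sqrt{r_1}-\sqrt{r_0})^2,
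\end{equation}
and arbitrary transmitters obey the fidelity bound \cite{Nair}
\begin{equation}
P_{opt}(N)\geq h(\mu^{2N})\geq\tfrac14\mu^{2N},\qquad
\mu:=\sqrt{r_0r_1}+\sqrt{t_0t_1}<1. \label{fid}
\end{equation}
The EPR transmitter $T_{M,N}$ consists of $M$ two-mode squeezed vacua, each
with $N/M$ signal photons on average. Ref.~\cite{Pir} proves that
$P_{err}(T_{M,N})<\mathcal{C}$ for some $M$ when $N$ exceeds
\begin{equation}
N_{th}:=\frac{2\ln2}{\Delta_t},\qquad\Delta_t:=(\sqrt{t_0}-\sqrt{t_1})^2 .
\end{equation}
Our first result drops this condition and gives an explicit bandwidth. All
proofs are in the Supplementary Material below.

\begin{theorem}[no threshold]\label{Tepr}
For all $0\leq r_0<r_1\leq1$, $N>0$ and $M\geq1$,
\begin{equation}
P_{err}(T_{M,N})\leq\frac12\left[2^{1-N/N_{th}}\,\mathcal{C}\right]^{2M/(2M+3N)}.
\label{epr}
\end{equation}
In particular, $P_{err}(T_{M,N})<\mathcal{C}$ for every
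$M>\frac32N_{th}\log_2\frac{1}{2\mathcal{C}}$.
\end{theorem}

\noindent For $M\rightarrow\infty$ the bound tends to
$2^{-N/N_{th}}\mathcal{C}$. Thus the advantage is present from the first
fraction of a photon, and our bound on the ratio of quantum to classical error
is halved by each further $N_{th}$ photons.

We now ask how far the error can be reduced by an arbitrary transmitter. The
memory $(r_0,r_1)=(0,1)$ is read perfectly by one photon, so we exclude it. Then
$\mu>0$, and Eq.~(\ref{fid}) says that the error exponent is at most
\begin{equation}
\xi:=-2\ln\mu .
\end{equation}
This limit applies even to a receiver that collects the lost light. We show that
it can be reached without that light. For a probability distribution $p$, let
$T[p]$ be the ``twin-number'' transmitter
$\sum_n\sqrt{p_n}\,|n\rangle_S|n\rangle_I$, with one signal mode and one idler
mode. For an integer $m\geq0$, define a distribution supported on $n\geq m$ by
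\begin{equation}
w^{(m)}_{m+j}:=\frac{4}{(j+1)(j+2)(j+3)},\qquad j=0,1,2,\ldots \label{w}
\end{equation}
Its mean is $m+1$.

\begin{theorem}[universal transmitter]\label{Tuniv}
Let $N\geq1$ and $m=\lfloor N\rfloor-1$. For every memory with $\mu>0$,
\begin{equation}
P_{err}(T[w^{(m)}])\leq\frac12\left[1+\frac{N^4}{t_1^4(1-\mu)^2}\right]\mu^{2N-4},
\label{univ}
\end{equation}
where the second term in brackets is omitted if $r_1=1$. Consequently
$\lim_{N\rightarrow\infty}-N^{-1}\ln P_{opt}(N)=\xi$.
\end{theorem}

\noindent One family of transmitters, chosen without knowing the reflectivities,
therefore has the optimal exponent for all these memories. The receiver does
depend on the reflectivities. It measures the photon-number difference $k$
between idler and reflected signal, which is the number of lost photons. Given
$k$ and $u$, the output is pure. The receiver then projects on the state
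expected for $u=1$, in the manner of Kennedy's receiver \cite{Kennedy}.

The role of the tail in Eq.~(\ref{w}) can be explained with three parameters,
defined for $0<r_0<r_1<1$:
\begin{equation}
\tau:=\frac{\sqrt{t_0t_1}}{\mu}\in(t_1,t_0),\qquad
\kappa:=\frac{\tau}{t_1}>1,\qquad
z:=\frac{1-\tau}{r_1}\in(0,1). \label{par}
\end{equation}
The ranges follow because $\tau/(1-\tau)$ is the geometric mean of $t_0/r_0$ and
$t_1/r_1$. For a signal of about $N$ photons, the fidelity of the two outputs
comes mainly from events with $k\approx\tau N$. A component with $\kappa N$
photons typically loses just this number when $u=1$, and almost never does when
$u=0$. Even with a small weight, it makes the two conditional states nearly
orthogonal in these events. Balancing its weight against its energy cost leads
to our main result.

To state it, let $\ell(x)$ be the piecewise linear function on $\mathbb{R}$ that
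interpolates $\mu^n$ between consecutive integers $n$. (For $x\geq0$ this is the
minimum root fidelity at energy $x$ \cite{Nair18}.) Set
\begin{equation}
\omega(N):=\mu^{-2N}\min_{y>0}\frac{\ell(N-y)^2}{y}. \label{omega}
\end{equation}
This function has period $1$ and satisfies
$e\xi\leq\omega\leq e\xi/\mu^2$.

\begin{theorem}[optimal reading]\label{Topt}
Fix $0<r_0<r_1<1$. As $N\rightarrow\infty$,
\begin{equation}
P_{opt}(N)=[1+o(1)]\,\frac{\kappa-1}{2\sqrt{z(2-z)}}\;\omega(N)\,N\mu^{2N}.
\label{opt}
\end{equation}
This is achieved by a twin-number transmitter of energy exactly $N$.
\end{theorem}

\noindent The transmitter puts almost all its weight on at most two adjacent
photon numbers $N-O(1)$. It has a weight of order $1/N$ on
$\lceil\kappa N\rceil$ photons, and a tail of weight $N^{-4}$. The lower bound
in Eq.~(\ref{opt}) holds for any number of modes and improves on
Eq.~(\ref{fid}) by a factor of order $N$. Since one signal mode suffices, we
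also answer the question of Ref.~\cite{Winter} at large energy. For
$0<r_0<r_1<1$, the diamond distance with input energy at most $N$ satisfies
\begin{equation}
2-\Vert\mathcal{E}(r_0)-\mathcal{E}(r_1)\Vert_{\diamond N}=[4+o(1)]\,P_{opt}(N).
\end{equation}

\textit{Gaussian transmitters}.~The exponent $\xi$ is out of reach for EPR
transmitters, whatever their bandwidth. In fact, it is out of reach for all
Gaussian light.

\begin{theorem}[Gaussian bound]\label{Tgauss}
Let $\mu>0$. Every transmitter of energy at most $N$ that is a Gaussian state,
or a mixture of Gaussian states, satisfies
$P_{err}\geq\frac14e^{-4N\tanh(\xi/4)}$. For Gaussian states of zero mean,
$P_{err}\geq\frac14e^{-2N(1-\mu)}$.
\end{theorem}

\noindent Both exponents are strictly smaller than $\xi$. For example, take
$r_0=0.1$ and $r_1=0.9$, so that $\mu=0.6$. The exponent is $0.4$ for the best
classical light, and $-\ln0.6\simeq0.51$ for number states, by the classical
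Chernoff theorem. It is at most $0.8$ for EPR light and at most $1$ for Gaussian
light. The optimum is $\xi\simeq1.02$.

\textit{Low-contrast memories}.~The comparison changes when the reflectivities
approach each other at a fixed target error. This is the region
$r_0\approx r_1$, where the numerical analysis of Ref.~\cite{Pir} was
inconclusive. Here EPR transmitters of intermediate bandwidth become optimal.

\begin{theorem}[low contrast]\label{Tlow}
Let $r_0,r_1\rightarrow r\in(0,1)$ and $N\xi\rightarrow\lambda\in(0,\infty)$.
Let $M\rightarrow\infty$ with $M/N\rightarrow0$. Then $P_{opt}(N)$ and
$P_{err}(T_{M,N})$ both tend to $h(e^{-\lambda})$, while
$\mathcal{C}\rightarrow h(e^{-(1-r)\lambda})$.
\end{theorem}

\noindent In this limit, quantum light needs exactly a fraction $1-r$ of the
classical energy to reach a given error probability. The same factor is known
for the Fisher information in loss estimation \cite{Nair18}.

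\textit{Multilevel cells}.~Suppose that a cell takes one of $J\geq3$ distinct,
equally likely reflectivities. Since the transmitter of Theorem~\ref{Tuniv} is
universal, it serves all pairs of levels at once. We show that the optimal error
exponent is then the minimum of $\xi$ over the pairs, and that this transmitter
attains it.

\textit{Conclusion}.~In the pure-loss model, EPR light beats classical light at
every energy, and non-Gaussian light beats EPR light by an exponential factor at
large energy. For reflectivities strictly between $0$ and $1$, Eq.~(\ref{opt})
gives the asymptotic limit of non-adaptive reading. Our constructions use the
fact that only the mean photon number is constrained, and they assume ideal
idlers and measurements. The exact optimum at finite $N$, and its counterpart
with thermal noise, are not determined here.

\section*{Supplementary Material}

\subsection*{I. Conditioning on the lost photons}

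We first recall the decomposition of Refs.~\cite{Nair,NairYen}. Let
$B_t(n,k):=\binom nk t^k(1-t)^{n-k}$. For vectors of photon numbers, put
$B_t(\mathbf n,\mathbf k):=\prod_iB_t(n_i,k_i)$ and
$|\mathbf k|:=\sum_ik_i$.

Purifying a transmitter with extra idlers cannot increase its error. So consider
a state $\sum_{\mathbf n}\sqrt{p_{\mathbf n}}|\mathbf n\rangle|\phi_{\mathbf n}\rangle$
with unit vectors $\phi_{\mathbf n}$. Including the environment, the output is
$\sum_{\mathbf k}|\psi^u_{\mathbf k}\rangle|\mathbf k\rangle_E$, where
\begin{equation}
|\psi^u_{\mathbf k}\rangle=\sum_{\mathbf n\geq\mathbf k}
\sqrt{p_{\mathbf n}B_{t_u}(\mathbf n,\mathbf k)}\,
|\mathbf n-\mathbf k\rangle|\phi_{\mathbf n}\rangle .
\end{equation}
Put $a_{\mathbf k}:=\Vert\psi^0_{\mathbf k}\Vert^2$,
$b_{\mathbf k}:=\Vert\psi^1_{\mathbf k}\Vert^2$ and
$c_{\mathbf k}:=\langle\psi^0_{\mathbf k}|\psi^1_{\mathbf k}\rangle$, so that
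$c_{\mathbf k}^2\leq a_{\mathbf k}b_{\mathbf k}$. These are the averages over
$p_{\mathbf n}$ of $B_{t_0}$, $B_{t_1}$ and $\sqrt{B_{t_0}B_{t_1}}$. Let
$a_k,b_k,c_k$ be their sums over $|\mathbf k|=k$, and let $p_n$ be the
distribution of $|\mathbf n|$. For $\mu>0$ and $\tau=\sqrt{t_0t_1}/\mu$ we have
$\sqrt{B_{t_0}(n,k)B_{t_1}(n,k)}=\mu^nB_\tau(n,k)$. Hence
\begin{equation}
a_k=\sum_np_nB_{t_0}(n,k),\quad b_k=\sum_np_nB_{t_1}(n,k),\quad
c_k=\sum_np_n\mu^nB_\tau(n,k). \label{abc}
\end{equation}

The two global outputs have overlap $\sum_np_n\mu^n$. Helstrom's formula
\cite{Helstrom} therefore gives
\begin{equation}
P_{err}\geq h\Big[\Big(\sum_np_n\mu^n\Big)^2\Big]
\geq\frac14\Big(\sum_np_n\mu^n\Big)^2, \label{fid2}
\end{equation}
and Eq.~(\ref{fid}) follows by Jensen's inequality.

A receiver that is told $\mathbf k$ has minimum error
$\sum_{\mathbf k}\Phi(a_{\mathbf k},b_{\mathbf k},c_{\mathbf k})$, where
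\begin{equation}
\Phi(a,b,c):=\frac{a+b-\sqrt{(a+b)^2-4c^2}}{4}
=\frac{c^2}{a+b+\sqrt{(a+b)^2-4c^2}}.
\end{equation}
Throughout, terms with $c=0$ are read as zero. The square root lies between
$|a-b|$ and $a+b$, and $a+b\geq2\sqrt{ab}$. It follows that
\begin{equation}
\frac{c^2}{2(a+b)}\leq\Phi\leq\frac{c^2}{2b},\qquad
\Phi\leq\sqrt{ab}\;h\!\left(\frac{c^2}{ab}\right). \label{Phi}
\end{equation}
Knowing $\mathbf k$ can only help. Applying the Cauchy-Schwarz inequality on
each set $|\mathbf k|=k$, we find that every transmitter satisfies
\begin{equation}
2P_{err}\geq\sum_k\frac{c_k^2}{a_k+b_k}. \label{low}
\end{equation}
If $|\phi_{\mathbf n}\rangle=|\mathbf n\rangle$, the receiver can learn
$\mathbf k$ by measuring the idler-signal number differences, which does not
disturb $\psi^u_{\mathbf k}$. In this case $P_{err}=\sum_{\mathbf k}\Phi$. In
particular,
\begin{equation}
2P_{err}(T[p])\leq\sum_k\frac{c_k^2}{b_k}. \label{up}
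\end{equation}
The right-hand side is twice the error of the receiver described in the main
text.

\subsection*{II. Proof of Theorem \ref{Tepr}}

Put $\nu:=N/M$. The EPR transmitter has
$|\phi_{\mathbf n}\rangle=|\mathbf n\rangle$ and
$p_{\mathbf n}=\prod_i\nu^{n_i}/(1+\nu)^{n_i+1}$. Define
\begin{equation}
A_u:=1+\nu t_u,\qquad R:=\sqrt{A_0A_1},\qquad
\Gamma:=1+\nu(1-\sqrt{r_0r_1})=\frac{A_0+A_1+\nu\Delta_r}{2}.
\end{equation}
Using $\sum_n\binom nkx^{n-k}=(1-x)^{-k-1}$, and writing $k=|\mathbf k|$, we get
\begin{equation}
a_{\mathbf k}=\frac{(\nu t_0)^k}{A_0^{M+k}},\qquad
b_{\mathbf k}=\frac{(\nu t_1)^k}{A_1^{M+k}},\qquad
c_{\mathbf k}=\frac{(\nu\sqrt{t_0t_1})^k}{\Gamma^{M+k}}.
\end{equation}
Since $R\leq\Gamma$ and $h$ is increasing, Eq.~(\ref{Phi}) gives
\begin{equation}
P_{err}(T_{M,N})\leq\sum_{\mathbf k}\sqrt{a_{\mathbf k}b_{\mathbf k}}\;
h\big[(R/\Gamma)^{2(M+|\mathbf k|)}\big]
\leq\frac{h[(R/\Gamma)^{2M}]}{(R-\nu\sqrt{t_0t_1})^{M}}. \label{eprsum}
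\end{equation}
We have $R\leq1+\nu$, $\Gamma\geq R+\nu\Delta_r/2$ and
$R^2=(1+\nu\sqrt{t_0t_1})^2+\nu\Delta_t$. These imply
\begin{equation}
\frac\Gamma R\geq1+\frac{\nu\Delta_r}{2+2\nu},\qquad
R-\nu\sqrt{t_0t_1}\geq1+\frac{\nu\Delta_t}{2+2\nu}.
\end{equation}
Let $\theta:=2/(2+3\nu)$. For $0\leq\Delta\leq1$, the inequality
$\ln(1+x)\geq x/(1+x)$ yields
$M\ln[1+\nu\Delta/(2+2\nu)]\geq\theta N\Delta/2$. Therefore
\begin{equation}
P_{err}(T_{M,N})\leq e^{-\theta N\Delta_t/2}\,h(e^{-\theta N\Delta_r}).
\end{equation}
The function $g(x):=-\ln[2h(e^{-x})]=x+\ln(1+\sqrt{1-e^{-x}})$ is concave,
because its second term is a composition of increasing concave functions. Also
$g(0)=0$, so $g(\theta x)\geq\theta g(x)$. Hence
$2h(e^{-\theta N\Delta_r})\leq(2\mathcal C)^\theta$. Together with
$e^{-N\Delta_t/2}=2^{-N/N_{th}}$, this proves Eq.~(\ref{epr}).

With $G:=-\ln(2\mathcal C)$, the right-hand side of Eq.~(\ref{epr}) is below
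$\mathcal C$ exactly when $\theta(G+N\Delta_t/2)>G$. This is equivalent to
$M>3G/\Delta_t$, which is the stated condition.~$\blacksquare$

\subsection*{III. Proof of Theorem \ref{Tuniv}}

For a distribution $q$, write $c_k[q]:=\sum_nq_n\mu^nB_\tau(n,k)$.

\begin{lemma}\label{Ltail}
Let $0\leq r_0<r_1<1$. Suppose that $p$ is supported on $n\geq m$ and that
$p\geq\eta w^{(m)}$ for some $\eta>0$. Let $a_k,b_k,c_k$ be given by
Eq.~(\ref{abc}), and put $\Vert f\Vert_b^2:=\sum_{k>mt_1}f_k^2/b_k$. Then
\begin{align}
&\sum_{k\leq mt_1}c_k^2/b_k\leq\mu^{2m}, \label{L1}\\
&b_k\geq\frac{2\eta\,t_1^4}{3(k+1)^4}\quad\text{for }k>mt_1, \label{L2}\\
&\Vert c[q]\Vert_b\leq\frac{1}{t_1^2}\sqrt{\frac{3}{2\eta}}\,
\sum_nq_n\mu^n(n+1)^2\quad\text{for every }q, \label{L3}\\
&\Vert c[w^{(m)}]\Vert_b^2\leq\frac{(m+1)^4\mu^{2m}}{\eta\,t_1^4(1-\mu)^2}.
\label{L4}
\end{align}
\end{lemma}

\noindent\textit{Proof.} Since $c_k^2/b_k\leq a_k$ and $p$ is supported on
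$n\geq m$, the sum in Eq.~(\ref{L1}) is at most
$\sum_{k\leq mt_1}B_{t_0}(m,k)$. If $r_0=0$, this is $0$ for $m\geq1$ and $1$
for $m=0$. Otherwise the Chernoff-Hoeffding bound \cite{Hoeffding} shows that it
is at most $e^{-mD}$, where $D=t_1\ln(t_1/t_0)+r_1\ln(r_1/r_0)$. Concavity of
the logarithm gives
$-D/2=t_1\ln\sqrt{t_0/t_1}+r_1\ln\sqrt{r_0/r_1}\leq\ln\mu$. This proves
Eq.~(\ref{L1}).

For $k>mt_1$, take $n:=\lceil k/t_1\rceil-1\geq m$. Since $0<t_1<1$, we have
$k=\lfloor(n+1)t_1\rfloor$. So $k$ is a mode of $B_{t_1}(n,\cdot)$, and
$B_{t_1}(n,k)\geq1/(n+1)$. Moreover $w^{(m)}_n\geq\frac23(n+1)^{-3}$ and
$n+1\leq(k+1)/t_1$. Keeping only this term of $b_k$ gives Eq.~(\ref{L2}).

Equation~(\ref{L3}) follows from
$\Vert c[q]\Vert_b\leq\sum_{k>mt_1}c_k[q]/\sqrt{b_k}$, from Eq.~(\ref{L2}), and
from the fact that $B_\tau(n,\cdot)$ is supported on $k\leq n$.

Finally, $m+j+1\leq(m+1)(j+1)$ and $(j+1)^2w^{(m)}_{m+j}\leq2/3$ for all
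integers $j\geq0$. For $q=w^{(m)}$, the sum in Eq.~(\ref{L3}) is thus at most
$\frac23(m+1)^2\mu^m/(1-\mu)$. This gives Eq.~(\ref{L4}).~$\blacksquare$

\medskip
For $r_1<1$, take $p=w^{(m)}$ and $\eta=1$, and insert Eqs.~(\ref{L1})
and~(\ref{L4}) in Eq.~(\ref{up}). Since $N-2\leq m\leq N-1$, we obtain
Eq.~(\ref{univ}). For $r_1=1$, only $k=0$ contributes to Eq.~(\ref{up}), with
$b_0=1$ and $c_0\leq\mu^m$. In both cases the energy is $m+1\leq N$, so the
limit follows by comparison with Eq.~(\ref{fid}).~$\blacksquare$

\subsection*{IV. Proof of Theorem \ref{Topt}}

In this section all constants may depend on $r_0$ and $r_1$. The function $\ell$
is convex, $\ln\ell$ is Lipschitz, $\ell(x+1)=\mu\ell(x)$, and
$\mu^x\leq\ell(x)\leq\mu^{x-1}$. Since $\min_{y>0}e^{\xi y}/y=e\xi$, the stated
properties of $\omega$ follow. A minimizer $y$ in Eq.~(\ref{omega}) obeys
$e^{\xi y}/y\leq e\xi/\mu^2$, so it lies in a compact subset of $(0,\infty)$
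that does not depend on $N$. Put $v:=\tau r_1$. By Eq.~(\ref{par}),
\begin{equation}
\kappa t_1=\tau,\qquad\kappa t_1r_1=v,\qquad\tau(1-\tau)=zv. \label{var}
\end{equation}

\subsubsection*{A. Upper bound}

Let $y$ be a minimizer in Eq.~(\ref{omega}). Set $x:=N-y$,
$m:=\lfloor x\rfloor$, $n_*:=\lceil\kappa N\rceil$ and $\eta:=N^{-4}$. Let $q$
be the distribution on $\{m,m+1\}$ with mean $x$, so that
$\sum_nq_n\mu^n=\ell(x)$. With $\delta_{n_*}$ the point mass at $n_*$, define
\begin{equation}
p:=(1-\varepsilon-\eta)\,q+\varepsilon\,\delta_{n_*}+\eta\,w^{(m)},\qquad
\varepsilon:=\frac{y-\eta(m+1-x)}{n_*-x}=\frac{[1+o(1)]\,y}{(\kappa-1)N}.
\end{equation}
For large $N$ this is a probability distribution with mean $N$, and
Lemma~\ref{Ltail} applies to it. Equation~(\ref{L4}) gives
$\eta\Vert c[w^{(m)}]\Vert_b=O(\mu^N)$. Equation~(\ref{L3}) gives
$\Vert c[\delta_{n_*}]\Vert_b=O(N^4\mu^{\kappa N})=o(\mu^N)$. By
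Eqs.~(\ref{up}) and~(\ref{L1}) and the triangle inequality,
\begin{equation}
2P_{err}(T[p])\leq\big[\Vert c[q]\Vert_b+O(\mu^N)\big]^2+O(\mu^{2N}).
\label{tri}
\end{equation}

It remains to estimate $\Vert c[q]\Vert_b^2$. Only $k\leq m+1$ contribute, and
for these terms $1/b_k=O(N^8)$ by Eq.~(\ref{L2}). By Hoeffding's inequality, the
sum of $c_k[q]$ over $|k-\tau N|>N^{3/5}$ is at most
$\mu^Ne^{-\Omega(N^{1/5})}$. These $k$ therefore contribute $o(\mu^{2N})$.

For $|k-\tau N|\leq N^{3/5}$ we use the local de Moivre-Laplace theorem
\cite{Feller}. It states that a binomial probability with fixed parameter is
asymptotic to the normal density of the same mean and variance, uniformly for
deviations $o(n^{2/3})$. Shifts of order one in the mean and variance change
this density by a factor $1+o(1)$ in our window. Let $\varphi_s$ be the centered
normal density of variance $s$. By Eq.~(\ref{var}), uniformly in the window,
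\begin{equation}
c_k[q]=[1+o(1)]\,\ell(x)\,\varphi_{zvN}(k-\tau N),\qquad
b_k\geq\varepsilon B_{t_1}(n_*,k)=[1+o(1)]\,\varepsilon\,\varphi_{vN}(k-\tau N).
\end{equation}
The sum of $\varphi_{zvN}^2/\varphi_{vN}$ over the window is a Riemann sum,
which converges to $\int\varphi_{zv}^2/\varphi_v=[z(2-z)]^{-1/2}$. Hence
\begin{equation}
\Vert c[q]\Vert_b^2\leq\frac{[1+o(1)]\,\ell(x)^2}{\varepsilon\sqrt{z(2-z)}}
=[1+o(1)]\frac{\kappa-1}{\sqrt{z(2-z)}}\,\omega(N)N\mu^{2N}.
\end{equation}
This bound is of order $N\mu^{2N}$, so the other terms in Eq.~(\ref{tri}) are
negligible. This proves the upper bound in Eq.~(\ref{opt}).

\subsubsection*{B. Lower bound}

For each $N$, take a transmitter of energy at most $N$, with any number of
modes, such that $P_{err}\leq(1+1/N)P_{opt}(N)$. By part A,
$P_{err}=O(N\mu^{2N})$. Let $p$ be the distribution of its total signal photon
number. We apply Cauchy-Schwarz to Eq.~(\ref{low}) with a Gaussian test
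function:
\begin{equation}
2P_{err}\geq\frac{(\sum_kf_kc_k)^2}{\sum_kf_k^2(a_k+b_k)},\qquad
f_k:=e^{-\beta(k-\tau N)^2/(2N)},\qquad\beta:=\frac{1-z}{zv}. \label{test}
\end{equation}

\textit{Energy budget.} Put $n_H:=\kappa N-N^{2/3}$, and split the photon
numbers into
\begin{equation}
\mathcal L:=\{n<N-N^{1/3}\},\quad
\mathcal W:=\{N-N^{1/3}\leq n<n_H\},\quad
\mathcal H:=\{n\geq n_H\}.
\end{equation}
Equation~(\ref{fid2}) gives $\sum_np_n\mu^n=O(\sqrt N\mu^N)$. Hence
$p(\mathcal L)=O(\sqrt N\mu^{N^{1/3}})=o(N^{-2})$.

Now let $\varepsilon:=p(\mathcal H)$. Markov's inequality gives
$\varepsilon\leq1/\kappa+o(1)$, so $p(\mathcal W)>0$ for large $N$. Let $x$ be
the mean of $n$ conditional on $\mathcal W$, and put $y:=N+1/N-x$. The energy
constraint implies $N\geq[1-\varepsilon-p(\mathcal L)]x+\varepsilon n_H$. For
large $N$ we have $p(\mathcal L)x\leq1/(2N)$, and so
\begin{equation}
0\leq\varepsilon(n_H-x)\leq y-\frac1{2N}.
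\end{equation}
In particular $y>0$ and $N-N^{1/3}\leq x\leq N+1$. Dividing by
$n_H-x\leq\kappa N$, we obtain
\begin{equation}
\varepsilon+\frac{1}{2\kappa N^2}\leq\frac{y}{n_H-x}
=\frac{[1+o(1)]\,y}{(\kappa-1)N}. \label{budget}
\end{equation}
Since $y=O(N^{1/3})$, it follows that $\varepsilon\rightarrow0$ and
$p(\mathcal W)\rightarrow1$.

\textit{Numerator.} Let $|n-N|\leq N^{1/3}$ and let $k$ have distribution
$B_\tau(n,\cdot)$. By the central limit theorem, $(k-\tau N)/\sqrt N$ tends to a
centered normal variable of variance $zv$, along any sequence of such $n$. So,
uniformly in this range,
$\sum_kf_kB_\tau(n,k)\rightarrow(1+\beta zv)^{-1/2}=(2-z)^{-1/2}$. Jensen's
inequality for $\ell$ on $\mathcal W$ gives
\begin{equation}
\sum_{|n-N|\leq N^{1/3}}p_n\mu^n\geq p(\mathcal W)\ell(x)-\mu^{N+N^{1/3}}
=[1-o(1)]\,\ell(x),
\end{equation}
where we used $\ell(x)\geq\mu^{N+1}$. All other $n$ contribute non-negative
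terms, and therefore
\begin{equation}
\sum_kf_kc_k\geq[1-o(1)]\frac{\ell(x)}{\sqrt{2-z}}. \label{num}
\end{equation}

\textit{Denominator.} Put $U_t(n):=\sum_kf_k^2B_t(n,k)\leq1$. The denominator in
Eq.~(\ref{test}) equals $\sum_np_n[U_{t_0}(n)+U_{t_1}(n)]$, and $\mathcal L$
contributes $o(N^{-2})$. Take $n\notin\mathcal L$ and let $d:=|nt-\tau N|$. Every
$k$ satisfies $|k-nt|\geq d/2$ or $|k-\tau N|\geq d/2$. Hoeffding's inequality
then gives
\begin{equation}
U_t(n)\leq2e^{-d^2/(2n)}+e^{-\beta d^2/(4N)}.
\end{equation}
There are three cases, and each estimate is uniform in $n$.

(i) Let $t=t_0$. Since $t_0>\tau$ and $n\geq N-N^{1/3}$, we have $d=\Omega(n)$.
Thus $U_{t_0}(n)=e^{-\Omega(N)}$.

(ii) Let $t=t_1$ and $|n-\kappa N|>N^{2/3}$, which includes all of
$\mathcal W$. Here $d=t_1|n-\kappa N|$, so both $d^2/n$ and $d^2/N$ are
$\Omega(N^{1/3})$. Thus $U_{t_1}(n)=o(N^{-2})$.

(iii) Let $t=t_1$ and $|n-\kappa N|\leq N^{2/3}$. These $n$ lie in $\mathcal H$.
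The variable $(k-nt_1)/\sqrt N$ tends to a centered normal variable $Z$ of
variance $v$. The translates of $s\mapsto e^{-\beta s^2}$ are uniformly bounded
and uniformly Lipschitz, so their expectations converge uniformly. Hence
\begin{equation}
U_{t_1}(n)\leq\sup_{s\in\mathbb R}\mathbb E\,e^{-\beta(Z+s)^2}+o(1)
=\frac{1}{\sqrt{1+2\beta v}}+o(1)=\sqrt{\frac{z}{2-z}}+o(1).
\end{equation}

Combining the three cases with Eq.~(\ref{budget}), we find
\begin{equation}
\sum_kf_k^2(a_k+b_k)\leq\left[\sqrt{\frac z{2-z}}+o(1)\right]\varepsilon+o(N^{-2})
\leq[1+o(1)]\sqrt{\frac z{2-z}}\,\frac{y}{(\kappa-1)N}. \label{den}
\end{equation}
Inserting Eqs.~(\ref{num}) and~(\ref{den}) in Eq.~(\ref{test}) yields
\begin{equation}
2P_{err}\geq[1-o(1)]\frac{(\kappa-1)N}{\sqrt{z(2-z)}}\,\frac{\ell(x)^2}{y}.
\end{equation}
Finally, $x=N-y+1/N$ and $\ln\ell$ is Lipschitz, so
$\ell(x)^2/y\geq[1-o(1)]\,\omega(N)\mu^{2N}$. This proves the lower bound in
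Eq.~(\ref{opt}).~$\blacksquare$

\subsection*{V. Proof of Theorem \ref{Tgauss}}

Consider a Gaussian signal state of $M$ modes, with vacuum variance $1/2$. Write
the $2M$ eigenvalues of its covariance matrix as $1/2+s_j$, and let $x_j$ be the
components of its mean in an orthonormal eigenbasis. Then $s_j>-1/2$. The energy
is $N_1+N_2$, where $N_1:=\frac12\sum_js_j$ and $N_2:=\frac12\sum_jx_j^2$. We
have $N_1\geq0$, since it is the energy of the centered state.

Let $\hat n$ be the total number operator. Then $(1-\mu)^M\mu^{\hat n}$ is a
thermal state with quadrature variance $(1-\mu)^{-1}-1/2$. Integrating the
product of the two Gaussian Wigner functions gives
\begin{equation}
\sum_np_n\mu^n=\prod_{j=1}^{2M}\frac{1}{\sqrt{1+(1-\mu)s_j}}
\exp\left[-\frac{(1-\mu)x_j^2}{2[1+(1-\mu)s_j]}\right].
\end{equation}
We use $1+(1-\mu)s_j\leq e^{(1-\mu)s_j}$ in the prefactor, and
$1+(1-\mu)s_j\geq(1+\mu)/2$ in the exponent. Since
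$(1-\mu)/(1+\mu)=\tanh(\xi/4)$, we get
\begin{equation}
\sum_np_n\mu^n\geq\exp\left[-(1-\mu)N_1-\frac{2(1-\mu)}{1+\mu}N_2\right]
\geq e^{-2(N_1+N_2)\tanh(\xi/4)}.
\end{equation}
The last bound extends to mixtures by Jensen's inequality. For zero mean we use
the first bound with $N_2=0$. Both claims now follow from
Eq.~(\ref{fid2}).~$\blacksquare$

\subsection*{VI. Proof of Theorem \ref{Tlow}}

Put $\delta:=r_1-r_0$ and $t:=1-r$. Then $\Delta_r\sim\delta^2/(4r)$ and
$\xi\sim2(1-\mu)=\Delta_r+\Delta_t\sim\delta^2/(4rt)$. So
$N\Delta_r\rightarrow t\lambda$, which gives the limit of $\mathcal C$.

We use the notation of Sec.~II, where now $\nu\rightarrow\infty$. We have
$R^2\sim\nu^2t^2$ and
\begin{equation}
\Gamma^2-R^2=\frac{\nu^2\delta^2}{4}+\frac{(A_0+A_1)\nu\Delta_r}{2}
+\frac{\nu^2\Delta_r^2}{4}\sim\frac{\nu^2\delta^2}{4r}.
\end{equation}
Hence $\ln(\Gamma^2/R^2)\sim\xi/t$. Under the distributions $a_{\mathbf k}$ and
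$b_{\mathbf k}$, the variable $|\mathbf k|$ has mean $Nt_0$ and $Nt_1$,
respectively, and variance at most $N+N^2/M=o(N^2)$. So
$(M+|\mathbf k|)/N\rightarrow t$ in probability under both. It follows that
$(R/\Gamma)^{2(M+|\mathbf k|)}\rightarrow e^{-\lambda}$ in probability.

Now use $\sqrt{a_{\mathbf k}b_{\mathbf k}}\leq(a_{\mathbf k}+b_{\mathbf k})/2$
in the first inequality of Eq.~(\ref{eprsum}). Since $h$ is bounded and
continuous, $\limsup P_{err}(T_{M,N})\leq h(e^{-\lambda})$. Conversely,
Eq.~(\ref{fid}) gives $\liminf P_{opt}(N)\geq h(e^{-\lambda})$.~$\blacksquare$

\subsection*{VII. Multilevel cells}

The error for $J$ equally likely levels is at least $2/J$ times the minimum
binary error of any pair. By Eq.~(\ref{fid}), the exponent is therefore at most
the minimum of $\xi$ over the pairs.

For the other direction, use $T[w^{(m)}]$ with $m=\lfloor N\rfloor-1\geq1$, and
measure $k$. The levels leave unnormalized vectors $\psi_1,\psi_2,\ldots$ Discard
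those that vanish, order the rest by decreasing norm, and let $\phi_j$ be the
normalized vectors. We use a Gram-Schmidt measurement, an idea from
Refs.~\cite{NS,Li}. Let $\Pi_j$ project on the span of $\phi_1,\ldots,\phi_j$,
with $\Pi_0=0$, and assign the outcome $\Pi_j-\Pi_{j-1}$ to level $j$. This level
is misread with probability $\Vert\Pi_{j-1}\phi_j\Vert^2$.

Put $S_j:=\sum_{i<l\leq j}|\langle\phi_i|\phi_l\rangle|^2$. If $S_j\leq1/8$, the
Gram matrix of $\phi_1,\ldots,\phi_{j-1}$ is within $\sqrt{2S_j}\leq1/2$ of the
identity in operator norm. Its inverse then has norm at most $2$, so
$\Vert\Pi_{j-1}\phi_j\Vert^2\leq2S_j$. If $S_j>1/8$, then trivially
$\Vert\Pi_{j-1}\phi_j\Vert^2\leq8S_j$. By the ordering of the norms, the outcome
$k$ contributes at most
\begin{equation}
\frac1J\sum_j8\Vert\psi_j\Vert^2S_j\leq8\sum_{i<l}
\frac{|\langle\psi_i|\psi_l\rangle|^2}{\max\{\Vert\psi_i\Vert^2,\Vert\psi_l\Vert^2\}}
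\end{equation}
to the error. Summing over $k$, each pair contributes at most
$8\sum_kc_k^2/b_k$. By Sec.~III this is $O(N^4\mu^{2N})$, with $\mu$ evaluated
for that pair. A pair with reflectivities $0$ and $1$ contributes nothing, since
$m\geq1$. The minimum of $\xi$ over the pairs is thus
achieved.~$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Hoeffding} W. Hoeffding, J. Am. Stat. Assoc. \textbf{58}, 13 (1963).
For $K$ with distribution $B_t(n,\cdot)$, we use
$\Pr(|K-nt|\geq d)\leq2e^{-2d^2/n}$ and, for $s<t$,
$\Pr(K\leq ns)\leq e^{-nD(s\Vert t)}$, where $D$ is the binary relative entropy.
\end{thebibliography}

\end{document}
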